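\documentclass{autart}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\ii}{{\rm i}}
\newcommand{\dd}{{\rm d}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{The Memory Cost of Augmented Markovian Models for Zero-Temperature Power-Law Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Non-Markovian quantum systems; Quantum colored noise; Whitening quantum filter; Markovian embedding; Model reduction.
\end{keyword}

\begin{abstract}
A whitening quantum filter replaces a non-Markovian environment by a Markovian ancillary system, whose Hilbert space dimension governs the cost of the filter. This paper determines the smallest dimension $D$, up to a constant factor in $\log D$, for zero-temperature bosonic environments whose spectrum behaves like $\omega^s$ at low frequencies and is analytic, with an integrable power-law bound, in a sector. The model must have error at most $\eps$ up to a large time $T$, where $e^{-\sqrt T}\le\eps\le1/2$, for every principal system with a coupling operator of norm at most one. Then $\log D$ is of order $\log(T/\eps)$ for $s>1$, $\log T\,\log(T/\eps)$ for $s=1$, and $\log^2T\,\log(T/\eps)$ for $0<s<1$. In particular, an Ohmic environment has no such model of polynomial dimension. Truncated cavity cascades attain these orders and give filters with a guaranteed error. The lower bound covers all completely positive Markovian models, including nonlinear and time-varying ones. It is forced by fast pulse experiments on a qubit with rotating-wave coupling and one spare qubit. In contrast, for self-adjoint couplings and Ohmic spectra with a rational cutoff, polynomial dimension is achieved by an ancillary system that generates squeezed light.
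\end{abstract}

\end{frontmatter}

\section{Introduction}

Quantum filtering theory applies to systems driven by quantum white noise~\cite{Bouten}. To extend it to colored noise, Xue, Nguyen, James, Shabani, Ugrinovskii and Petersen~\cite{Xue} coupled the principal system directly to a Markovian ancillary system. They realized rational spectra by spectral factorization and derived a whitening filter for the augmented system. Their model is related to the pseudomode method~\cite{Imamoglu,Garraway,Tamascelli}. They noted that the size of the augmented Hilbert space limits the speed of the filter, and asked for more economical ancillary systems.

The spectrum of an environment in its ground state vanishes on a half-line, so it is not rational and has to be approximated. The effect of such an approximation was bounded in~\cite{Mascherpa,Trivedi}. Polylogarithmic bounds on the number of modes, in terms of the horizon $T$ and the error $\eps$, are given in~\cite{Huang26}, and for coupled Lindblad modes under a feasibility condition in~\cite{Huang25}. However, a filter for a nonlinear principal system stores a density matrix. Its size is set by the dimension of the ancillary Hilbert space, which a count of modes does not determine.

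Less is known about this dimension. Luchnikov et al.~\cite{Luchnikov} proposed it as a measure of complexity and estimated it for environments with a finite correlation time. Vilkoviskiy and Abanin~\cite{VA} obtained a polynomial bond dimension for the Ohmic spin--boson model with modes that need not be physical, and asked whether a physical model can be as small. Trowbridge~\cite{Trowbridge} used positive rational spectra and exponential moment bounds to simulate piecewise analytic bosonic environments at cost $\exp O(\log^3(T/\eps))$, and at polynomial cost for gapped environments at zero temperature. Lower bounds based on temporal correlations appear in~\cite{Vieira,Hidden}.

In this paper we prove matching upper and lower bounds for the zero-temperature Ohmic family, when one ancillary system must serve all principal systems with coupling of norm at most one. The central case is the Ohmic one. At fixed error its minimal dimension is $\exp\Theta(\log^2T)$, which is superpolynomial. The upper bound uses only annihilation-only systems of the kind proposed in~\cite{Xue}, followed by a truncation. Hence no other design saves more than a constant factor in the number of memory qubits.

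The lower bound rests on a property of one-sided spectra which is related to the Reeh--Schlieder theorem~\cite{RS}. Certain past signals act on the environment exactly as much larger future signals do. A physical model must therefore retain those past signals, and a random access coding argument~\cite{Nayak} converts this into a dimension bound. The argument uses a coupling which is not self-adjoint, namely the operator $\sigma_-$ that also appears in the quantum dot model of~\cite{Xue}. We show that this is essential. For self-adjoint couplings and Ohmic spectra with a rational cutoff, there is a physical model of polynomial dimension.

Section~\ref{s2} reviews the augmented model, and Section~\ref{s3} states the results. The upper and lower bounds are proved in Sections~\ref{s4} and~\ref{s5}. Section~\ref{s6} treats self-adjoint couplings. Section~\ref{s7} gives the application to filtering, and Section~\ref{s8} concludes.

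\section{A brief review of the augmented system model}\label{s2}

\subsection{Quantum colored noise}

Let $a(f)$ and $a^\dagger(f)$ be the annihilation and creation operators on a Fock space with vacuum $\Omega$, so that $[a(f),a^\dagger(g)]=\langle f,g\rangle$. The colored noise with a bounded, integrable power spectral density $S\ge0$ is
\[
c(t)=a(\phi(t)),\qquad \phi(t)(\omega)=\sqrt{S(\omega)/2\pi}\;e^{\ii\omega t}.
\]
Its correlation function is $C(t)=\langle c(t)c^\dagger(0)\rangle=\frac1{2\pi}\int S(\omega)e^{-\ii\omega t}\dd\omega$.

\subsection{Principal systems}

As in~\cite{Xue}, the interaction Hamiltonian is $\ii(c^\dagger z-z^\dagger c)$. We collect the principal system, its probing fields and its controller in one separable Hilbert space $\mathfrak h$, and pass to the interaction picture. An \emph{experiment} is then a unit vector $\psi_0\in\mathfrak h$ together with a strongly measurable family $z(t)$ of operators on $\mathfrak h$ with $\|z(t)\|\le1$. The joint state obeys
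\begin{equation}\label{schr}
\dot\psi(t)=\big(z(t)c^\dagger(t)-z^\dagger(t)c(t)\big)\psi(t),\qquad\psi(0)=\psi_0\otimes\Omega ,
\end{equation}
and $\rho(t)$ denotes its reduced state on $\mathfrak h$.

Equation (\ref{schr}) makes sense for any bounded measurable $\phi$. Its Dyson series converges on vectors with all exponential moments of the photon number, preserves this class, and defines a unitary propagator $U(t,t')$. The state $\rho(t)$ depends on $\phi$ only through the inner products $\langle\phi(r),\phi(r')\rangle$.

If $X$ is linear in the creation and annihilation operators, the series gives the standard pull-through formula
\begin{equation}\label{pull}
[X,U(t,t')]=\int_{t'}^tU(t,r)\Big([X,c^\dagger(r)]z(r)-[X,c(r)]z^\dagger(r)\Big)U(r,t')\,\dd r .
\end{equation}
The commutators on the right are scalars. By iteration,
\begin{equation}\label{pull2}
a(f_1)\cdots a(f_m)\psi(t)=\int_{[0,t]^m}\prod_{k=1}^m\langle f_k,\phi(r_k)\rangle\;\Psi(r_1,\dots,r_m)\,\dd r ,
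\end{equation}
where $\Psi$ is the evolved vector with $z(r_k)$ inserted at time $r_k$ for each $k$. Thus $\|\Psi\|\le1$.

\subsection{Ancillary systems}

An \emph{ancillary system} consists of a Hamiltonian $\mathsf H_a$, coupling operators $L_k$, an operator $c_a$ and an initial state, all on a Hilbert space $\mathfrak h_a$. In an experiment, the augmented state starts as a product and satisfies
\begin{equation}\label{master}
\dot\varrho=\mathcal L\varrho:=-\ii[\mathsf H_a,\varrho]+\sum_k\Big(L_k\varrho L_k^\dagger-\tfrac12\{L_k^\dagger L_k,\varrho\}\Big)+[c_a^\dagger z(t)-z^\dagger(t)c_a,\varrho].
\end{equation}
The ancillary system is \emph{linear} if it consists of oscillators, with $\mathsf H_a$ quadratic and $L_k$, $c_a$ linear in their ladder operators. Our linear systems are stable and start in their stationary state. Their freely evolved operators are then linear functionals of vacuum white noise on the whole time axis. Equation (\ref{master}) is the reduced form of (\ref{schr}), with $c(t)$ the freely evolved $c_a$; see~\cite{Xue,Tamascelli}.

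In particular, an annihilation-only system has the form
\begin{equation}\label{passive}
\dd a=Fa\,\dd t+G\,\dd B,\qquad c_a=Ha,\qquad F+F^\dagger+GG^\dagger=0,
\end{equation}
with $F$ Hurwitz. It acts on $\mathfrak h$ exactly as colored noise with spectrum $|\Gamma(-\ii\omega)|^2$, where $\Gamma(\lambda)=H(\lambda I-F)^{-1}G$. Every stable, strictly proper rational $\Gamma$ has such a realization, in which $F$ and $G$ depend only on the chosen denominator~\cite{Xue}.

\section{The dimension of an augmented model}\label{s3}

\subsection{Preliminary remarks}

\begin{defn}
An ancillary system is $(T,\eps)$-accurate if $\frac12\|\tr_a\varrho(t)-\rho(t)\|_1\le\eps$ for all experiments and all $t\le T$. The least dimension of such a system is $D(T,\eps)$. If accuracy is required only when every $z(t)$ is self-adjoint, the least dimension is $D_{\rm sa}(T,\eps)$.
\end{defn}

The letter $K$ denotes positive constants that depend only on $S$ and may change from line to line. The same applies to the constants in $O(\cdot)$. We write $\ell=\log(T/\eps)$ and
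\[
\Lambda_s(T)=\begin{cases}1,&s>1,\\ \log T,&s=1,\\ \log^2T,&0<s<1.\end{cases}
\]

\begin{assum}\label{ass}
The spectrum vanishes for $\omega\le0$. For some $s,s'>0$ and $0<\beta\le1$, its restriction to $\omega>0$ extends holomorphically to the sector $|\arg\omega|\le\beta$, where
\[
|S(\omega)|\le KA(|\omega|),\qquad A(x):=\min(x^s,x^{-1-s'}).
\]
Also, $S(\omega)\ge\omega^s/K$ for small $\omega>0$.
\end{assum}

The usual family $\omega^se^{-\omega/\omega_c}$ satisfies this assumption at every coupling strength.

\subsection{Main results}

\begin{thm}\label{main}
Under Assumption~\ref{ass}, for all sufficiently large $T$ and all $\eps\in[e^{-\sqrt T},1/2]$,
\[
K^{-1}\Lambda_s(T)\log(T/\eps)\le\log D(T,\eps)\le K\Lambda_s(T)\log(T/\eps).
\]
\end{thm}

The lower bound needs no smoothness, and it holds for a wider class of models. In a \emph{pulse experiment}, one qubit is coupled to the environment through $z=\sigma_-$, and a spare qubit is uncoupled. The qubits have no Hamiltonian of their own. Finitely many instantaneous gates, measurements and resets are applied to them.

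A \emph{simulator of dimension $D$} is a $D$-level memory with an initial state, together with quantum channels $\Phi_{t,t'}$ on the coupled qubit and the memory, such that $\Phi_{t,t'}\Phi_{t',t''}=\Phi_{t,t''}$. These channels replace the environment between the operations of the experiment. Every $D$-level ancillary system defines a simulator, and every pulse experiment becomes an experiment after purification.

\begin{thm}\label{lower}
Let $S$ be bounded and integrable, zero for $\omega<0$, and not zero almost everywhere. Let $T$ be sufficiently large and $\eps\in[e^{-\sqrt T},1/2]$. Suppose that a simulator of dimension $D$ reproduces the outcome distribution of every pulse experiment on $[0,T]$ to within $\eps$ in total variation.
\begin{itemize}
\item[(a)] Then $\log D\ge K^{-1}\log(T/\eps)$.
\item[(b)] If $\omega^s/K\le S(\omega)\le K\omega^s$ for small $\omega>0$, with $0<s\le1$, then $\log D\ge K^{-1}\Lambda_s(T)\log(T/\eps)$.
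\end{itemize}
\end{thm}

\begin{thm}\label{sa}
Let $S(\omega)=\max(\omega,0)R(\omega)$, where $R\ge0$ is even and rational, has no real poles, and satisfies $R(0)>0$ and $R(\omega)=O(\omega^{-4})$ at infinity. Then $D_{\rm sa}(T,\eps)\le(T/\eps)^K$ for all $T\ge2$ and $0<\eps\le1/2$.
\end{thm}

The spectra in Theorem~\ref{sa} satisfy Assumption~\ref{ass} with $s=1$. For these environments, at fixed error, $D$ is therefore superpolynomial in $T$ while $D_{\rm sa}$ is polynomially bounded.

\begin{rem}
The following heuristic explains the three orders, but is not used in the proofs. A causal spectral factor of size $e^{-\ell}$ on $\omega<0$ delays the frequency $\omega>0$ by about $\ell/\omega$, by Bode's gain--phase relation. Each of the roughly $\log T$ relevant octaves thus has about $\ell$ modes in transit, and each mode can carry about $S(\omega)/\omega$ photons.
\end{rem}

\subsection{Two approximation lemmas}

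The first lemma is an elementary bound of the type studied in~\cite{Mascherpa}.

\begin{lem}\label{stab}
If $\psi$ and $\psi'$ solve (\ref{schr}) for the same experiment, with $\phi$ and $\phi'$ respectively, then
\[
\|\psi(t)-\psi'(t)\|\le2\Big(1+\int_0^t\|\phi\|\Big)\int_0^t\|\phi-\phi'\| .
\]
For $T\ge1$, replacing $S$ by $S'$ therefore changes $\rho(t)$, $t\le T$, by at most $KT^2\|S-S'\|_1^{1/2}$ in trace norm.
\end{lem}

\begin{pf}
Let $N$ be the photon number. Summing (\ref{pull2}) with $m=1$ over an orthonormal basis gives $\|N^{1/2}\psi(t)\|\le\int_0^t\|\phi\|$. Both $\|a(g)\psi\|$ and $\|a^\dagger(g)\psi\|$ are at most $\|g\|\,\|(N+1)^{1/2}\psi\|$. Duhamel's formula gives the first claim. The second follows from $(\sqrt S-\sqrt{S'})^2\le|S-S'|$. \hfill$\Box$
\end{pf}

\begin{lem}\label{trunc}
Consider a linear ancillary system with $d$ modes and at most $d$ inputs, whose coefficients are bounded by $b\ge d$. Let $\mathcal N$ be a finite set of number states, each with at most $N_*$ photons. Suppose that in a class of experiments the system lies outside $\mathcal N$ with probability at most $p\le1/2$ at each $t\le T$, where $T\ge1$. Then an ancillary system of dimension at most $(2d+1)^2|\mathcal N|$ gives the same states on $\mathfrak h$ in these experiments, up to $KTb^5(N_*+1)\sqrt p$ in trace norm.
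\end{lem}

\begin{pf}
Let $P_0$ project onto the span of $\mathcal N$. Let $P$ project onto the states reached from $\mathcal N$ by at most two ladder operators. Compress $\mathsf H_a$, $L_k$, $c_a$ and the initial state by $P$, and normalize the state. Let $\mathcal L_P$ be the resulting generator (\ref{master}).

Each term of $\mathcal L$ has degree at most two, so $\mathcal L(P_0\varrho P_0)=\mathcal L_P(P_0\varrho P_0)$. With $X=\varrho-P_0\varrho P_0$, it follows that
\[
\frac{\dd}{\dd t}P\varrho P-\mathcal L_P(P\varrho P)=P(\mathcal LX)P-\mathcal L_P(PXP).
\]
The range of $P$ contains at most $N_*+2$ photons. Hence both maps on the right have norm at most $Kb^5(N_*+1)$ on the trace class. The gentle measurement lemma~\cite{Wilde} gives $\|X\|_1\le2\sqrt p$, and likewise $\|\varrho-P\varrho P\|_1\le2\sqrt p$. Since $\mathcal L_P$ generates channels, Duhamel's formula completes the proof. \hfill$\Box$
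\end{pf}

\section{Cavity cascade models of optimal order}\label{s4}

We split the spectrum into bands, realize each band by a cascade, and truncate all cascades jointly.

\subsection{Approximation of the spectrum}

Put $\gamma_j=e^j$, $A_j=A(\gamma_j)$ and $\zeta(x)=(1+\ii x)/(1-\ii x)$.

\begin{lem}\label{bands}
Under Assumption~\ref{ass}, for each integer $m\ge1$ there are integers $n,J=O(m)$, $n\ge3$, and polynomials $p_j$ of degree less than $n$, such that the spectra
\[
S_j(\omega)=\frac{|p_j(\zeta(\omega/\gamma_j))|^2}{1+\omega^2/\gamma_j^2},\qquad|j|\le J,
\]
satisfy $\|S_j\|_\infty\le KA_j$ and $\|S-\sum_jS_j\|_1\le Ke^{-m}$.
\end{lem}

\begin{pf}
The entire function $\chi(y)=\sqrt{m/\pi}\int_{-1/2}^{1/2}e^{-m(y-x)^2}\dd x$ satisfies, for real $y$ and $0\le v\le1$,
\[
\sum_j\chi(y-j)=1,\qquad 0\le\chi(y)\le e^{-m(|y|-1/2)_+^2},\qquad|\chi(y+\ii v)|\le e^m\chi(y).
\]
Define a continuous function on the unit circle by
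\[
f_j(\zeta(x))=(1+x^2)S(\gamma_jx)\chi(\log x)\quad(x>0),
\]
and by zero elsewhere. Since $A(\gamma_je^y)\le A_je^{K|y|}$, we have $0\le f_j\le KA_j$. For $k\ge0$ its Fourier coefficient of index $-k$ is
\[
\hat f_j(-k)=\frac1\pi\int_0^\infty S(\gamma_jx)\chi(\log x)\zeta(x)^k\,\dd x .
\]
Rotate the contour to $x=e^{y+\ii\beta}$, where $|\zeta(x)|^2\le1-e^{-|y|}\sin\beta$. As $f_j$ is real, summation over $k$ gives
\[
\sum_{|k|\ge n}|\hat f_j(k)|\le KA_je^m\int\chi(y)e^{K|y|}\exp\big(-\tfrac n2e^{-|y|}\sin\beta\big)\dd y .
\]
The part of the integral with $|y|>3$ is $O(e^{-2m})$ by the bound on $\chi$. So is the rest, if $n=\lceil4e^3m/\sin\beta\rceil$.

Add a suitable constant $KA_je^{-m}$ to the Fourier partial sum over $|k|<n$. This gives a nonnegative trigonometric polynomial within $KA_je^{-m}$ of $f_j$. By the Fej\'er--Riesz theorem it equals $|p_j|^2$ with $\deg p_j<n$. Then $S_j$ is within $K\gamma_jA_je^{-m}$ of $S(\omega)\chi(\log\omega-j)$ in $L^1$, while the latter has integral at most $K\gamma_jA_j$. The numbers $\gamma_jA_j$ decay geometrically in $|j|$, so a suitable $J=O(m)$ gives the claim. \hfill$\Box$
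\end{pf}

\subsection{Realization and photon statistics}

We realize $S_j$ by $n$ identical cavities in series, a quantum form of the Laguerre network~\cite{Wahlberg}. With $Z$ the $n\times n$ lower shift matrix, set
\[
F_j=-\gamma_j(I+Z)(I-Z)^{-1},\qquad G_j=-\sqrt{2\gamma_j}\,(1,\dots,1)^T .
\]
These matrices satisfy (\ref{passive}). The entries of $(-\ii\omega I-F_j)^{-1}G_j$ are
\[
-\frac{\sqrt{2\gamma_j}}{\gamma_j-\ii\omega}\,\big(-\zeta(\omega/\gamma_j)\big)^k,\qquad0\le k<n.
\]
Hence the coefficients of $p_j$ determine a row $H_j$ that gives the spectrum $S_j$, and $\|H_j\|^2=\|S_j\|_1/2\pi\le K$. We drive the cascades by independent noises and add their operators $c_a$. The resulting spectrum is $\sum_jS_j$.

\begin{lem}\label{photon}
Let $N_j$ be the photon number in cascade $j$. There is a constant $K_1$ such that, with $\nu_j=K_1A_j\min(1/\gamma_j,T)$,
\[
\Big\langle\prod_j(1+w_j)^{N_j}\Big\rangle\le\exp\Big(n\sum_jw_j\nu_j\Big)
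\]
for all $w_j\ge0$, in every experiment and at every $t\le T$.
\end{lem}

\begin{pf}
Cauchy's estimate on $|x|=1/2$ bounds the $k$th Taylor coefficient of $\exp(-\gamma_jr\frac{1+x}{1-x})$ by $2^ke^{-\gamma_jr/3}$. Since $Z^n=0$, we get $\|e^{F_jr}\|\le2^ne^{-\gamma_jr/3}$. In particular $\|e^{F_j\tau_j}\|\le1/2$ for $\tau_j=3n/\gamma_j$.

The freely evolved modes of the cascade at time $t$ are $a(e_k)$, for some orthonormal vectors $e_k$. Its colored noise is $a(\phi_j(t))$, and $\langle e_k,\phi_j(t-r)\rangle=(e^{F_jr}H_j^\dagger)_k$ for $r\ge0$. Bessel's inequality and Plancherel's theorem show that
\[
\mathcal A_ju:=\int_0^Te^{F_jr}H_j^\dagger u(r)\,\dd r
\]
satisfies $\|\mathcal A_ju\|^2\le\|S_j\|_\infty\|u\|_2^2$. Apply this on each interval $[l\tau_j,(l+1)\tau_j)$ after extracting the factor $e^{F_jl\tau_j}$. The Cauchy--Schwarz inequality then gives
\[
\|\mathcal A_ju\|^2\le\int_0^TM_j(r)|u(r)|^2\dd r,\qquad M_j(r)=2\|S_j\|_\infty2^{-\lfloor r/\tau_j\rfloor}.
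\]
Thus $\mathcal A_j$ is a contraction from $L^2(M_j\dd r)$ to $\mathbb C^n$. Moreover $\int_0^TM_j\le4\|S_j\|_\infty\min(\tau_j,T)\le n\nu_j$.

The factorial moment $\langle\prod_jN_j(N_j-1)\cdots(N_j-m_j+1)\rangle$ is a sum of squared norms of the vectors (\ref{pull2}), taken over all ordered lists with $m_j$ modes from cascade $j$. This array of vectors is the image of $\Psi$, written in the variables $t-r_k$, under the contraction $\bigotimes_j\mathcal A_j^{\otimes m_j}$. Since $\|\Psi\|\le1$, the moment is at most $\prod_j(n\nu_j)^{m_j}$. Multiply by $\prod_jw_j^{m_j}/m_j!$ and sum. \hfill$\Box$
\end{pf}

\paragraph*{Proof of the upper bound in Theorem~\ref{main}}
By Lemmas~\ref{stab} and~\ref{bands}, some $m=O(\ell)$ makes the cascades $(T,\eps/2)$-accurate. They have $d=O(\ell^2)$ modes and coefficients of size $e^{O(\ell)}$. Choose
\[
w_j=\frac1{\nu_j+\sqrt{\nu_j}},\qquad Q=p^{-1}\exp\Big(n\sum_jw_j\nu_j\Big).
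\]
Let $\mathcal N$ consist of the number states with $\prod_j(1+w_j)^{N_j}\le Q$. By Lemma~\ref{photon} and Markov's inequality, its complement has probability at most $p$. Since $w_j\ge1/(KT)$ and $w_j\nu_j\le1$, we have $N_*\le KT(d+\log(1/p))$. Lemma~\ref{trunc} therefore adds an error of at most $\eps/2$ for some $p=e^{-O(\ell)}$.

Summing $\prod_j(1+w_j)^{-N_j}$ over all number states shows that $|\mathcal N|\le Q\prod_j(1+1/w_j)^n$. Also $w_j\nu_j\le\log(1+\sqrt{\nu_j})$ and $1+1/w_j\le(1+\sqrt{\nu_j})^2$. Hence
\[
\log|\mathcal N|\le\log(1/p)+3n\sum_j\log(1+\sqrt{\nu_j}).
\]
For $j>0$ we have $\nu_j\le K_1e^{-2j}$, and for $j\le0$ we have $\nu_j=K_1\min(e^{(s-1)j},Te^{sj})$. If $s>1$, the sum is $O(1)$. If $s\le1$, the terms outside $-s^{-1}\log T\le j\le0$ contribute $O(1)$. Each remaining term is $O(1)$ when $s=1$, and $O(\log T)$ when $s<1$. Thus $\log|\mathcal N|=O(\ell\Lambda_s(T))$. \hfill$\Box$

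\section{A lower bound for general Markovian models}\label{s5}

In this section we prove Theorem~\ref{lower}, which also completes the proof of Theorem~\ref{main}. For a scalar signal $u$, write $\hat u(\omega)=\int u(t)e^{\ii\omega t}\dd t$ and
\[
f(u)=\int u(t)\phi(t)\,\dd t=\sqrt{S/2\pi}\;\hat u .
\]
If $z(t)=u(t)I$, the propagator of (\ref{schr}) equals the Weyl operator $W(f(u))$ up to a phase, where $W(f)=\exp(a^\dagger(f)-a(f))$.

\subsection{Past signals and their future images}

Let $n$ be a large integer. The other parameters depend on the case of the theorem.
\begin{itemize}
\item[(a)] Put $\alpha=0$ and $J=M=1$. Fix a constant $h>0$ with $\int_0^{1/(eh)}S>0$.
\item[(b)] Put $\alpha=(1-s)/2$. Let $J\le n$ be a large integer, $h=e^J$ and $M=1+\lfloor\alpha J\rfloor$.
\end{itemize}
For $0\le k<nJ$, define $h_k=he^{k/n}$ and
\[
w(y)=\Big(\frac{\sin ny}{ny}\Big)^2e^{-ny^2},\qquad v_k(t)=h_k^{-\alpha}\,w\Big(\log\frac{-t}{nh_k}\Big).
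\]
Here ${\rm Im}\,t\ge0$, and the logarithm has imaginary part in $[-\pi,0]$. This continuation in logarithmic time is the one used for Unruh modes~\cite{Unruh}. The past pulse is $u_k=v_k1_{t<0}$, and its future image is $g_k=-v_k1_{t>0}$.

\begin{lem}\label{pulses}
We have $|g_k|\le e^{17n}$ and $\sum_k|u_k|\le Kh^{-\alpha}$. The vectors $e_k:=f(u_k)$ satisfy $e_k=f(g_k)$, $\|e_k\|\ge1/K$, and
\begin{equation}\label{bessel}
\Big\|\sum_kb_ke_k\Big\|^2\le K\sum_k|b_k|^2\quad\text{for all }b_k\in\mathbb C.
\end{equation}
\end{lem}

\begin{pf}
For real $y$ and $|v|\le\pi$,
\begin{equation}\label{wb}
|w(y+\ii v)|\le e^{17n-ny^2},\qquad|w(y)|+\frac{|w'(y)|}n\le\frac{Ke^{-ny^2/2}}{1+n^2y^2}.
\end{equation}
This gives the two pointwise bounds. The function $v_k$ is holomorphic in the upper half-plane and decays faster than any power at $0$ and $\infty$. Hence $\hat v_k(\omega)=0$ for $\omega>0$. Since $S$ vanishes for $\omega<0$, we obtain $f(v_k)=0$, that is, $f(u_k)=f(g_k)$.

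The substitution $t=-h_k(n+x)$ gives
\[
|\hat u_k(\omega)|=h_k^{1-\alpha}\Big|\int_{-n}^\infty w(\log(1+x/n))e^{-\ii\omega h_kx}\dd x\Big| .
\]
As $n\to\infty$, the nonnegative function $w(\log(1+x/n))$ tends pointwise to $(\sin x/x)^2$, and its integral $n\int w(y)e^y\dd y$ tends to $\pi$. By Scheff\'e's lemma it converges in $L^1$. The limit has Fourier transform $\pi(1-|\xi|/2)_+$. So for large $n$ we have $|\hat u_k|\ge h_k^{1-\alpha}$ on $[0,1/h_k]$. In both cases,
\[
\|e_k\|^2\ge\frac{h_k^{2-2\alpha}}{2\pi}\int_0^{1/h_k}S\ge\frac1K .
\]

For (\ref{bessel}), put $U_j=\sum_{\lfloor k/n\rfloor=j}b_ku_k$, $B_j^2=\sum_{\lfloor k/n\rfloor=j}|b_k|^2$ and $H_j=he^j$. Use the inequality $|\sum b_ku_k|^2\le(\sum|u_k|)(\sum|b_k|^2|u_k|)$, and its analogue for derivatives, in the variable $\log(-t)$. With (\ref{wb}) this gives
\[
\|U_j\|_2\le KB_jH_j^{1/2-\alpha},\qquad\|U_j'\|_2\le KB_jH_j^{-1/2-\alpha}.
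\]
In case (a) there is one block, and boundedness of $S$ finishes the proof. In case (b), $S(\omega)\le K\omega^s$ for all $\omega>0$, and $1/2-\alpha=s/2$. H\"older's inequality gives $\||\omega|^s\hat U_j\|_2\le KB_jH_j^{-s/2}$. For $j'\le j$ it follows that
\[
|\langle f(U_{j'}),f(U_j)\rangle|\le K\|\hat U_{j'}\|_2\,\||\omega|^s\hat U_j\|_2\le KB_{j'}B_je^{-s(j-j')/2}.
\]
Summation over $j$ and $j'$ proves (\ref{bessel}). \hfill$\Box$
\end{pf}

\subsection{A dimension witness}

Let $x=(x_{km})$, $0\le k<nJ$, $0\le m<M$, be independent uniform signs. Define write and read signals by
\[
u_x=a_0\sum_{k,m}2^mx_{km}u_k,\qquad r_k=\ii\eta g_k,\qquad\eta=e^{-18n}.
\]
Since $2^{M-1}\le h^\alpha$, a small constant $a_0>0$ ensures $|u_x|\le1/2$. Also $|r_k|\le1/2$. The expectation of $W(f(r_k))$ in the state $W(f(u_x))\Omega$ is
\[
\chi_k(x)=\exp\big(-\tfrac12\eta^2\|e_k\|^2+2\ii\eta\,{\rm Re}\langle f(u_x),e_k\rangle\big).
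\]

\begin{lem}\label{witness}
Let $\rho_x$ be density matrices and $Z_k$ contractions on $\mathbb C^d$. If $n$ is large and
\[
\EE_{x,k}|\tr(\rho_xZ_k)-\chi_k(x)|\le e^{-37n},
\]
with $k$ uniform, then $\log d\ge nJM/K_0$ for a constant $K_0$.
\end{lem}

\begin{pf}
For each $k$, the error averaged over $x$ is at most $n^2e^{-37n}\le\eta^2$. Fix $k$ and $m$. Write $2\,{\rm Re}\langle f(u_x),e_k\rangle=\mu+\mu'$, where $\mu$ contains the signs $x_{k'm'}$ with $m'\le m$ and $\mu'$ contains the others. The dual form of (\ref{bessel}) gives $\sum_{k'}|\langle e_{k'},e_k\rangle|^2\le K$. Therefore
\[
\EE\mu^2\le K4^m,\qquad\EE(x_{km}\mu)=2a_02^m\|e_k\|^2\ge2^m/K .
\]
An observer who knows the signs with $m'>m$ can form $Z=e^{-\ii\eta\mu'}Z_k$ and measure the self-adjoint operator $\eta^{-1}{\rm Im}\,Z$ in the state $\rho_x$. Call the outcome $y$. For any contraction,
\[
({\rm Im}\,Z)^2\le I-({\rm Re}\,Z)^2\le2(I-{\rm Re}\,Z).
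\]
With $v=-\frac12\eta^2\|e_k\|^2+\ii\eta\mu$, we obtain
\[
\EE y^2\le2\eta^{-2}\EE(1-{\rm Re}\,e^v)+2\le\|e_k\|^2+\EE\mu^2+2\le K4^m .
\]
Since $|e^v-1-v|\le|v|^2/2$ and $\eta2^M\to0$, we also have
\[
\EE(x_{km}y)\ge\EE(x_{km}\mu)-K\eta4^m-\eta\ge2^m/K .
\]
The inequalities of Pinsker and Cauchy--Schwarz now bound the mutual information:
\[
I(x_{km};y)\ge\tfrac12\EE\big(\EE(x_{km}|y)^2\big)\ge\frac{(\EE x_{km}y)^2}{2\EE y^2}\ge\frac1{K_0}.
\]
Order the signs by decreasing $m$ and apply the chain rule to the information between $x$ and the quantum system. By independence and data processing, each sign contributes at least $1/K_0$. The total is at most $\log d$ by the Holevo bound~\cite{Wilde}. \hfill$\Box$
\end{pf}

\subsection{Proof of Theorem~\ref{lower}}

\paragraph*{Synthesis of the signals}
We use dynamical decoupling~\cite{VKL}. The numerical range of $\sigma_-$ is the disc $|u|\le1/2$. For each such $u$ there is thus a unitary $Q$ for which $Q^\dagger\sigma_-Q$ has diagonal part $u\sigma_z$. On each cell of a time grid, use gates to spend half the time in the frame $Q$ and half in the frame $Q\sigma_z$.

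For a piecewise continuous signal, this gives $z(t)\to u(t)\sigma_z$ in the weak-$*$ sense as the mesh tends to zero. The Dyson series converges term by term and is uniformly dominated. Hence a qubit prepared with $\sigma_z=1$ applies the signal $u$ in the limit. If the gates are controlled by the spare qubit, so is the signal.

Below, the outcome distributions of the true environment are evaluated in this limit. The estimates for the simulator hold for every mesh, so a sufficiently fine mesh suffices.

\paragraph*{One round}
Cut all signals off outside $[-\tau,\tau]$, where $\tau=nhe^{J+10}\le e^{3n}$. By (\ref{wb}), the discarded part of $v_k$ has $L^1$ norm at most
\[
2nh_k\int_{10}^\infty e^{17n-ny^2+y}\dd y\le e^{-80n}.
\]
Since $\|f(u)\|\le\sqrt{C(0)}\|u\|_1$, this changes $\chi_k(x)$ by at most $Kn^22^Me^{-80n}\le e^{-70n}$.

A round starts by drawing $x$, $k$ and a fair coin, and by resetting the qubits, with the spare one in the state $|+\rangle$. On $[-\tau,0]$ apply $u_x$. On $[0,\tau]$ apply $0$ or $r_k$, controlled by the spare qubit. Then return both frames to the identity and measure $\sigma_x$ or $\sigma_y$ of the spare qubit, according to the coin. For the true environment starting in the vacuum, the mean $\bar o$ of the outcome $o=\pm1$ is, up to $e^{-70n}$, the real or imaginary part of $e^{\ii\theta_k}\chi_k(x)$. The phase $\theta_k$ does not depend on $x$.

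For the simulator, let $\rho_x$ be the state of the coupled qubit and the memory at the middle of the round. Fix Stinespring dilations of its channels on the grid. The two gate sequences of the second half then give isometries $V$ and $V_k$, independent of $x$. The mean outcome is the real or imaginary part of $\tr(\rho_xV^\dagger V_k)$. Suppose that
\begin{equation}\label{small}
\log(2D)<nJM/K_0 .
\end{equation}
Apply Lemma~\ref{witness} with $Z_k=e^{-\ii\theta_k}V^\dagger V_k$. The absolute difference between the simulated mean and $\bar o$, averaged over the random choices, is at least
\begin{equation}\label{bias}
\tfrac12(e^{-37n}-e^{-70n})\ge2\delta,\qquad\delta:=e^{-38n}.
\end{equation}
This holds for every starting time and every initial state of the memory. One round thus has total variation error at least $\delta$. The random choices are counted as part of the record. By averaging, some deterministic choice has at least the same error.

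\paragraph*{Many rounds}
Take $n=n_0:=\lfloor(\log T)/1000\rfloor$, and $J=n_0$ in case (b). Perform $R=\lceil e^{77n}\rceil$ rounds with fresh choices, spaced by $\Delta\in[T/2R,T/R]$, with zero signal between them. They fit in $[0,T]$ because $2\tau\le T/2R$.

In the true environment, this experiment applies $2R$ Weyl operators, half of them controlled, with vectors of norm $O(\tau)$. Inner products between vectors of rounds $l$ apart are bounded by
\[
\int_{-\tau}^\tau\int_{-\tau}^\tau|C(l\Delta+t-t')|\,\dd t\,\dd t' .
\]
Since $C\in L^2$, the average of this bound over $\Delta$ is at most $K\tau^2(R/T)^{1/2}$ for $l\ne0$. Let $\mathsf G$ be the Gram matrix of the vectors, and let $\mathsf G_0$ be obtained by deleting the entries between different rounds. For some $\Delta$, and all random choices,
\[
\|\mathsf G-\mathsf G_0\|\le KR\tau^2(R/T)^{1/2}.
\]
Represent the two families of vectors by the columns of $\mathsf G^{1/2}$ and $\mathsf G_0^{1/2}$. We have $\|\mathsf G^{1/2}-\mathsf G_0^{1/2}\|\le\|\mathsf G-\mathsf G_0\|^{1/2}$ by~\cite[Theorem X.1.1]{Bhatia}. Apply Lemma~\ref{stab}, treating each Weyl operator as one unit of time with constant $\phi$. The true record is then within
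\[
KR^{11/4}\tau^2T^{-1/4}\le Ke^{-30n}
\]
of the record of independent rounds, each starting in the vacuum.

Now assume (\ref{small}). In round $r$, let $\xi_r=\pm1$ be the sign of the simulator's conditional mean of $o_r-\bar o_r$, given the earlier record and the current choices. Consider the statistic
\[
\Sigma=\sum_{r=1}^R\xi_r(o_r-\bar o_r).
\]
Its increments are bounded by $2$. Given the earlier record, they have mean zero for independent true rounds. For the simulator they have mean at least $2\delta$, by (\ref{bias}) applied to the conditional state of the memory.

By Chebyshev's inequality for martingales, the test $\Sigma>R\delta$ errs in either case with probability at most $4/(R\delta^2)\le4e^{-n}$. The total variation error of the simulator thus tends to one, contradicting $\eps\le1/2$. So (\ref{small}) fails for $n=n_0$.

\paragraph*{Small errors}
Let $n_1=\lfloor\log(1/\eps)/39\rfloor$. If $n_1>n_0$, use a single round with $n=n_1$ and the same $J$. It fits in $[0,T]$ because $n_1\le\sqrt T$, and it has $\delta>\eps$. So (\ref{small}) fails for $n_1$ as well. We have proved
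\[
\log(2D)\ge\max(n_0,n_1)\,JM/K_0 .
\]
Here $\max(n_0,n_1)\ge\ell/K$, and $JM\ge\Lambda_s(T)/K$ in case (b). \hfill$\Box$

\section{A squeezed ancillary system for self-adjoint couplings}\label{s6}

We now prove Theorem~\ref{sa}. For self-adjoint $z$, the interaction involves only $\mathcal B=\ii(c_a^\dagger-c_a)$. For any linear ancillary system, the freely evolved $\mathcal B(t)$ has the form $\ii(a^\dagger(\phi'(t))-a(\phi'(t)))$. Lemma~\ref{stab} therefore applies with $S'$ the spectrum of $\langle\mathcal B(t)\mathcal B(0)\rangle$.

We cancel the negative-frequency part of this spectrum with squeezed light, as in the suppression of Stokes scattering~\cite{Asjad}. The geometric placement of the poles follows Newman~\cite{Newman}.

\paragraph*{The system}
For an integer $m\ge1$ and $|j|\le2m^2$, put
\[
\alpha_j=e^{(j+1/4)/m},\qquad\beta_j=e^{(j-1/4)/m},\qquad E=\bigcup_j[\log\beta_j,\log\alpha_j].
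\]
The set $E$ has length $|E|\le3m$. Connect in series~\cite{GJ} the degenerate parametric amplifiers with
\[
L_j=\sqrt{\alpha_j+\beta_j}\,a_j,\qquad\mathsf H_j=\tfrac\ii4(\alpha_j-\beta_j)(a_j^{\dagger2}-a_j^2).
\]
The white noise quadratures $\mathsf q=b+b^\dagger$ and $\mathsf p=-\ii(b-b^\dagger)$ pass through this chain with transfer functions
\[
G_{\mathsf q}(\lambda)=\prod_j\frac{\lambda-\alpha_j}{\lambda+\beta_j},\qquad G_{\mathsf p}(\lambda)=\prod_j\frac{\lambda-\beta_j}{\lambda+\alpha_j}.
\]
At $\lambda=-\ii\omega$ we have $G_{\mathsf p}=G_{\mathsf q}/r$, where $r(\omega)=|G_{\mathsf q}|^2\in[1,e^{2|E|}]$. Write $r_0=r(1)$ and $g=r/r_0$.

Factor $R(\omega)=|\kappa(-\ii\omega)|^2$, with $\kappa$ real, stable and of relative degree at least two. Feed the output of the chain into a system (\ref{passive}) with
\[
\Gamma=\Gamma_1+\ii\Gamma_2,\qquad\Gamma_1=\tfrac12\sqrt{r_0}\,\kappa,\qquad\Gamma_2=\frac{\lambda\kappa}{2\sqrt{r_0}} .
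\]
The matrices $F$ and $G$ of this last stage do not depend on $m$, and $\|H\|=e^{O(m)}$. Now $\mathcal B=\Gamma_2G_{\mathsf q}\mathsf q+\Gamma_1G_{\mathsf p}\mathsf p$, so
\[
S'(\omega)=|\Gamma_2G_{\mathsf q}-\ii\Gamma_1G_{\mathsf p}|^2=\tfrac14R(\omega)\big(\omega\sqrt g+1/\sqrt g\big)^2 .
\]
This equals $S(\omega)$ wherever $g(\omega)=1/|\omega|$.

\paragraph*{The spectral error}
Differentiation gives
\[
-\frac{\dd}{\dd y}\log g(e^y)=\int_E{\rm sech}^2(x-y)\,\dd x\in[0,2].
\]
The periodic extension of $1_E$ has mean $1/2$ and period $1/m$. The Fourier transform of ${\rm sech}^2$ is $\pi\xi/\sinh(\pi\xi/2)$. Hence the integral over the periodic set is $1+O(e^{-2m})$. For $|y|\le m$, restricting it to $E$ costs a further $O(e^{-2m})$.

Since $g(1)=1$, we get $|\omega|g(\omega)=1+O(me^{-2m})$ for $e^{-m}\le|\omega|\le e^m$. For all $\omega\ne0$, the value $g(\omega)$ lies between $1$ and $\omega^{-2}$, so $S'\le R\max(1,\omega^2)$. These two bounds give $\|S-S'\|_1\le Ke^{-m}$. By Lemma~\ref{stab}, some $m=O(\ell)$ makes the error at most $\eps/2$.

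\paragraph*{The state of the chain}
The variables of the chain commute with its earlier output, and hence with $\mathcal B$ at earlier times. By (\ref{pull}), the chain remains in its stationary state $\sigma$ in every self-adjoint experiment. As in~\cite{VC}, we control its truncation through $\tr\,\sigma^{1/2}$.

Let $\mathcal E_\alpha$ and $\mathcal E_\beta$ be the real spans in $L^2(0,\infty)$ of the functions $e^{-\alpha_jt}$ and $e^{-\beta_jt}$. The position variables of the chain span the integrals of the past input $\mathsf q$ against $\mathcal E_\beta$. Its momentum variables span the integrals of $\mathsf p$ against $\mathcal E_\alpha$.

Choose orthonormal bases $u_j$ of $\mathcal E_\beta$ and $v_j$ of $\mathcal E_\alpha$ with $\langle u_j,v_k\rangle=\delta_{jk}\cos\theta_j$. The $\theta_j$ are the principal angles between these spaces. The pairs $\mathsf q(u_j)/\sqrt{\cos\theta_j}$, $\mathsf p(v_j)/\sqrt{\cos\theta_j}$ are canonical, and their symmetrized covariance matrix is diagonal with entries $1/\cos\theta_j$. In these normal modes, $\sigma$ is a product of thermal states with Boltzmann ratios $\tan^2(\theta_j/2)$. Therefore
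\begin{equation}\label{renyi}
\tr\,\sigma^{1/2}=\prod_j\Big(\frac{1+\sin\theta_j}{\cos\theta_j}\Big)^{1/2}.
\end{equation}

Cauchy's determinant formula, applied to the Gram matrices of the exponentials, gives
\[
\prod_j\cos^2\theta_j=\prod_{j,k}\frac{(\alpha_j+\alpha_k)(\beta_j+\beta_k)}{(\alpha_j+\beta_k)(\beta_j+\alpha_k)}=\exp\Big(-\int_E\!\int_E\frac{\dd x\,\dd y}{4\cosh^2\frac{x-y}2}\Big)\ge e^{-|E|}.
\]
Next, $2\sum_j\sin\theta_j$ is the trace norm of the difference of the projections onto $\mathcal E_\alpha$ and $\mathcal E_\beta$. Change one rate at a time. At each step, the orthogonal complement of the unchanged exponentials is spanned, in the Laplace domain, by a common Blaschke product times $(\lambda+\alpha_j)^{-1}$ or $(\lambda+\beta_j)^{-1}$. The step therefore has trace norm $2(\alpha_j-\beta_j)/(\alpha_j+\beta_j)\le\log(\alpha_j/\beta_j)$. Thus $\sum_j\sin\theta_j\le|E|/2$, and (\ref{renyi}) yields
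\[
\tr\,\sigma^{1/2}\le e^{|E|/2}.
\]

\paragraph*{Truncation}
Let $p$ be small. Keep those number states of the normal modes which have probability at least $p^2$. There are at most $e^{|E|/2}/p$ of them, and the rest have total probability at most $e^{|E|/2}p$. Since $1-\tan^2(\theta_j/2)\ge\cos\theta_j\ge e^{-|E|/2}$, each retained state has at most $2e^{|E|/2}\log(1/p)$ photons.

The last stage has a fixed number of modes. A freely evolved annihilation operator $X$ of that stage is a sum $a(f_1)+a^\dagger(f_2)$ with $\|f_1\|,\|f_2\|\le Ke^{|E|}$. Applying (\ref{pull}) four times gives $\|X^4\psi(t)\|\le(KTe^{|E|})^4$. The fourth factorial moment of its photon number is thus $e^{O(\ell)}$. Keeping at most $p^{-1/4}$ photons in each of these modes loses probability $e^{O(\ell)}p$.

The coefficients of the system in the normal modes are also $e^{O(\ell)}$. Indeed, each original quadrature of the chain has variance at most $Ke^{2|E|}$, and the normal quadratures are uncorrelated with variances at least one.

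Lemma~\ref{trunc} now applies with $N_*\le e^{O(\ell)}p^{-1/4}$. It gives an error of at most $e^{O(\ell)}p^{1/4}$, with constants independent of $p$. Some $p=e^{-O(\ell)}$ makes this at most $\eps/2$, and the dimension is then $e^{O(\ell)}$. This proves Theorem~\ref{sa}. \hfill$\Box$

\section{Application to quantum filtering}\label{s7}

\subsection{A finite-dimensional whitening filter}

Consider a finite-dimensional principal system with a bounded Hamiltonian $\mathsf H_p(t)$ and $\|z\|\le1$. A vacuum probing field is coupled through $L_p$ and observed by homodyne detection, giving the record $Y$. For a finite-dimensional ancillary system, the whitening filter of~\cite{Xue} is
\[
\dd\hat\varrho=\mathcal G^*(\hat\varrho)\,\dd t+(L_p\hat\varrho+\hat\varrho L_p^\dagger-\hat y\hat\varrho)(\dd Y-\hat y\,\dd t),\qquad\hat y=\tr[(L_p+L_p^\dagger)\hat\varrho],
\]
where $\mathcal G^*$ is the master equation generator of the augmented system. Let $\hat\rho_p(t)$ be the exact conditional state of the principal system in the true environment.

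\begin{cor}\label{filter}
Under the hypotheses of Theorem~\ref{main}, there is an ancillary system of dimension $\exp O(\Lambda_s(T)\log(T/\eps))$ with the following property. For every principal system as above, the whitening filter driven by the true record satisfies
\[
\EE\|\tr_a\hat\varrho(t)-\hat\rho_p(t)\|_1\le4\eps,\qquad t\le T.
\]
Under the hypotheses of Theorem~\ref{sa}, dimension $(T/\eps)^K$ suffices for self-adjoint $z$.
\end{cor}

\begin{pf}
Let $V(t)$ be the unitary evolution of the principal system and its probing field alone. After purifying the initial state, $z(t)=V^\dagger(t)zV(t)$ defines an experiment. Use an ancillary system from Theorem~\ref{main} or Theorem~\ref{sa}.

Let $\pi$ and $\pi'$ be the densities of the true and model records up to time $t$, relative to a common measure. Applying $V(t)$ and measuring the field does not increase trace distance. Hence $\int\|\pi\hat\rho_p-\pi'\tr_a\hat\varrho\|_1\le2\eps$. Taking traces gives $\int|\pi-\pi'|\le2\eps$, and the triangle inequality proves the claim. \hfill$\Box$
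\end{pf}

\subsection{An illustrative example: A qubit in an Ohmic environment}

Let $S(\omega)=\omega/(1+\omega^2)^2$ for $\omega>0$ and zero otherwise, and fix $\eps\le1/2$. For the spin--boson coupling $z=\sigma_x$, Theorem~\ref{sa} gives a model with $O(\log T)$ ancillary qubits that is accurate under arbitrary control and measurement. For the rotating-wave coupling $z=\sigma_-$, Theorems~\ref{main} and~\ref{lower} show that $\Theta(\log^2T)$ qubits are necessary and sufficient. Thus dropping the counter-rotating terms makes this environment superpolynomially more expensive to represent.

\section{Conclusions}\label{s8}

We have determined, up to a constant factor, the number of qubits in the smallest augmented Markovian model of a zero-temperature environment satisfying Assumption~\ref{ass}. Annihilation-only ancillary systems with a weighted photon cutoff are optimal in this sense, and they yield whitening filters with guaranteed accuracy. In the Ohmic case the dimension is superpolynomial in the horizon. When the cutoff is rational and only self-adjoint couplings are required, squeezing reduces it to a polynomial.

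The lower bound concerns completely positive models that remain accurate under arbitrarily fast pulses. It does not exclude smaller descriptions of one fixed principal system, such as those considered in~\cite{ChenLiu}, or smaller descriptions that are not completely positive. The sharp constants remain open. So does the extension of Theorem~\ref{sa} to non-rational cutoffs, including the exponential cutoff used in~\cite{VA}.

\end{document}
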